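\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cost}{\mathsf{COST}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ot}{\widetilde O}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Consistent Clustering for Time Decay Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a time-decay stream, every arrival changes the weight of every earlier point. We ask how often the centers of a constant-factor $k$-median solution have to change over $n$ arrivals.

For polynomial decay with exponent $0<s<1$, we show that $\Omega(k^{1-s}n^s)$ changes are needed, even if the stream is known in advance. For every fixed $\epsilon>0$, a randomized online algorithm achieves $\Ot(k^{1-s+\epsilon}n^s)$ in any metric space. For deterministic algorithms the answer is $\widetilde\Theta(\min\{n,kn^s\})$, so randomness gives a polynomial saving. We also determine how spare centers substitute for randomness. For exponential decay with half-life $h$ there is no such saving: the answer is $\widetilde\Theta(\min\{n,k+kn/h\})$ for deterministic, randomized and offline algorithms.
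\end{abstract}

\section{Introduction}
The \emph{time decay model} \cite{CS03} describes data that loses relevance gradually. Points arrive one at a time, and the $a$-th most recent point has weight $w(a)$ for a decreasing function $w$. Braverman, Lang, Ullah and Zhou \cite{BLUZ19} study clustering under polynomial decay, $w(a)=a^{-s}$, and exponential decay, $w(a)=2^{-(a-1)/h}$. They show that in both cases a small summary suffices to produce a good $k$-median solution at any time.

A user of these solutions also cares how much they differ from one time to the next, since replacing a center may mean moving a server or retraining a model. The total number of center changes is called the \emph{recourse}, and keeping it small is the problem of \emph{consistent clustering} \cite{LV17}. Two extremes are understood. Without decay, $\Ot(k)$ changes suffice for the whole stream \cite{FLNS21}. With $n$ arbitrary insertions and deletions, the answer is $\widetilde\Theta(n)$ \cite{BCF25}.

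\subsection{Motivation}
Decay is introduced so that the solution will react to new data. It is therefore natural to ask how much reaction a given decay function forces.

For exponential decay, the weights can be rescaled so that they never change \cite{BLUZ19}, and the optimal cost then only grows. Polynomial decay behaves differently. A few recent points can outweigh a large older group, claim a center, and soon lose it again. The optimal cost goes up and down, so the usual division of the stream into logarithmically many doubling phases is not available. One can round the weights and treat every change as a dynamic update, which gives recourse $\Ot(n)$. We know of no sublinear bound in the literature for any $s>0$.

\paragraph{Organization.} Section~\ref{sec:results} states the results and the ideas behind them. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} gives definitions and tools. Sections~\ref{sec:poly} and~\ref{sec:exp} contain the algorithms and proofs for polynomial and exponential decay.

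\section{Our Contributions}\label{sec:results}
Throughout, $2\le k\le n$, the aspect ratio is $\Delta$, and $\Lambda=\log_2(2n\Delta)$. Tildes hide powers of $\Lambda$. A set of centers is $\alpha$-approximate if its cost is at most $\alpha$ times that of the best $k$ centers. The resource we measure is recourse; memory is not restricted.

\subsection{Polynomial decay}
Our main result identifies the exponents of both $k$ and $n$. They interpolate geometrically between the insertion-only and fully dynamic bounds.

\begin{theorem}\label{thm:rand}
Let $0<s<1$ and $0<\epsilon\le1$. Under polynomial decay, a randomized online algorithm maintains at most $k$ centers that are always $2^{O(1/\epsilon)}$-approximate. On every fixed stream, it takes expected polynomial time and has expected recourse
\[k^{1-s+\epsilon}\,n^s\,\Lambda^{O(1/\epsilon)}.\]
Conversely, for every $\alpha\ge1$ there is a stream with $\Delta=1$ on which every sequence of $\alpha$-approximate solutions, of any sizes, has recourse $\Omega((1-s)k^{1-s}n^s/\alpha)$.
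\end{theorem}

Deterministic algorithms cannot match this bound unless they are given many spare centers.

\begin{theorem}\label{thm:det}
Let $0<s<1$ and $0\le b\le k$. Under polynomial decay, a deterministic online algorithm maintains an $O(1/(1-s))$-approximate set of at most $k+b$ centers with recourse
\[\Ot\left(\min\left\{n,\;k\Big(\frac{n}{b+1}\Big)^{s}\right\}\right).\]
Conversely, every deterministic $\alpha$-approximate online algorithm with at most $k+b$ centers has recourse $\Omega(\min\{n,\frac{1-s}{\alpha}k(\frac n{b+1})^s\})$ on some stream with $\Delta=1$.
\end{theorem}

For example, let $s=1/2$ and $k=\sqrt n$. A deterministic algorithm with $k$ centers needs $\Omega(n)$ changes, while a randomized one needs only $\Ot(n^{3/4+\epsilon})$. Table~\ref{tab} collects the bounds. We do not know whether the factor $k^\epsilon$ can be made polylogarithmic at a constant approximation ratio. We claim no running time for the deterministic algorithms.

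\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Decay & Offline lower bound & Randomized online & Deterministic online (tight)\\
\hline\hline
$a^{-s}$, $0<s<1$ & $k^{1-s}n^s$ & $k^{1-s+\epsilon}n^s$ & $\min\{n,kn^s\}$\\
\hline
$a^{-s}$, $s\ge1$ & $n$ & $n$ & $n$\\
\hline
half-life $h$ & $\min\{n,k+kn/h\}$ & $\min\{n,k+kn/h\}$ & $\min\{n,k+kn/h\}$\\
\hline
\end{tabular}
\caption{Recourse of a constant approximation with $k$ centers, up to polylogarithmic factors.}\label{tab}
\end{table}

\paragraph{Approach.} We first cut the stream into phases within which decay can be ignored. If the weights of the $m$ newest points are flattened, there are only $\Ot((n/m)^s)$ phases. To prove this, we write the decayed cost as the expected cost collected by a random walk that moves backwards in time. We then show that the walk is unlikely to travel from one phase boundary to another.

Paying $\Ot(k)$ per phase gives $kn^s$ when $m=1$. When $m=k$ it gives the target $k^{1-s}n^s$, but the newest points are then underweighted. Serving them means giving up other centers, and the stream may return to exactly those. As in paging, the centers to give up should be chosen at random.

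We make this choice by maintaining one increasing vector that bounds, for all locations at once, the probability of being closed and the expected distance to a center. Online covering keeps this vector small. The resulting solutions are good for the past and also, on average, for the points about to arrive. The second property lets us lower $m$ from $k$ to $1$ in $O(1/\epsilon)$ layers without multiplying the polynomial losses of the layers.

\subsection{Exponential decay}
Under exponential decay, neither randomness, foresight nor spare centers save more than a polylogarithmic factor.

\begin{theorem}\label{thm:exp}
Under exponential decay with half-life $h\ge1$, a deterministic online algorithm maintains an $O(1)$-approximate set of at most $k$ centers with recourse $\Ot(\min\{n,k+kn/h\})$. Conversely, for every $\alpha\ge1$ there is a stream with $\Delta=1$ on which every sequence of $\alpha$-approximate solutions, of any sizes, has recourse $\Omega(\min\{n,k+kn/h\}/\log(2\alpha))$.
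\end{theorem}

\paragraph{Approach.} After rescaling, the optimum doubles $O(\Lambda+n/h)$ times. Between doublings we use the deterministic routine from the polynomial case.

\section{Related Work}\label{sec:related}
Cohen and Strauss \cite{CS03} began the study of general decay functions. Braverman et al.\ \cite{BLUZ19} treat coresets and clustering, and Nagawanshi et al.\ \cite{NPWWZ26} treat moment estimation. These works bound space rather than recourse.

Lattanzi and Vassilvitskii \cite{LV17} obtained recourse $\Ot(k^2)$ for insertion-only streams. They compress the stream with Meyerson's online facility location algorithm \cite{Mey01} and react only when the compressed instance changes substantially. We use the same device. Fichtenberger et al.\ \cite{FLNS21} improved the bound to $\Ot(k)$.

For fully dynamic inputs, Bhattacharya et al.\ \cite{BCGLP24} obtained $\Ot(k^\epsilon)$ changes per update through a hierarchy of solutions with geometrically decreasing numbers of spare centers. Our layers follow that pattern. Their layers are rebuilt after fixed numbers of updates, which cannot give sublinear total recourse. Bhattacharya, Costa and Farokhnejad \cite{BCF25} reached polylogarithmic amortized recourse, and Fan \cite{Fan26} studies worst-case bounds. Buchbinder, Levin and Yang \cite{BLY25} compete with the best offline recourse using $O(k)$ centers. Their guarantee is relative, so it does not say how large the offline recourse is. Coester, Huang and Mitzenmacher \cite{CHM26} charge for the distance that centers move.

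The gap between deterministic and randomized algorithms is modeled on the one for paging \cite{ST85,FKLMSY91}. The origins of the other tools are given where they are stated.

\section{Preliminaries}\label{sec:prelim}
Let $(\mathcal X,d)$ be a finite metric space with nonzero distances in $[1,\Delta]$. The stream is $p_1,\dots,p_n$, with repetitions allowed, and $n,\Delta$ are known. After reading $p_t$, an online algorithm outputs $C_t\subseteq\mathcal X$. Its \emph{recourse} is $\sum_t|C_t\setminus C_{t-1}|$, where $C_0=\emptyset$.

A weighted set is a function $\mu:\mathcal X\to[0,\infty)$, and $\one_p$ is a unit weight at $p$. Put
\[\cost(\mu,C)=\sum_x\mu(x)d(x,C),\qquad \opt(\mu)=\min_{|C|\le k}\cost(\mu,C).\]
Until $k+1$ distinct points have appeared, our algorithms output all points seen, with recourse at most $k$. Their descriptions concern only the remaining times. We fix a deterministic polynomial-time $c$-approximation that chooses $k$ centers from $\supp\mu$, where $c=O(1)$ \cite{AGKMMP04}. The cost of its output is $\lambda(\mu)$, so $\opt(\mu)\le\lambda(\mu)\le c\,\opt(\mu)$. In running times, arithmetic is exact and a polynomial-size linear program counts as polynomial time.

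We use two consequences of the triangle inequality. First, moving weight changes the cost of any solution by at most the \emph{moving cost}, the sum of weight times distance moved. Second, \emph{projecting} $C$ to a set $V$, by replacing each center with its nearest point of $V$, retains $C\cap V$ and at most doubles $d(x,C)$ for $x\in V$.

\begin{definition}[Run]
An \emph{$L$-run} is a sequence of at most $n$ weighted sets $\nu_z,\dots,\nu_T$, each supported on at least $k$ and at most $n$ points, such that $\nu_t=\nu_{t-1}+\omega_t\one_{p_t}$ and $\opt(\nu_T)\le L$. The weights $\omega_t>0$ must be within a factor $2$ of each other. An algorithm is given $L$ but not $T$. The \emph{service cost} of sets $S_z,\dots,S_T$ is $\sum_{t>z}\omega_t\,d(p_t,S_t)$.
\end{definition}

The \emph{class} of $x\in\supp\nu_t$ is $j_t(x)=\lfloor\log_2\nu_t(x)\rfloor$. We say that $x$ \emph{ticks} at time $t>z$ if it enters the support or changes class. After the first arrival at $x$, its weight grows by a factor of at most $2n$, so $x$ ticks $O(\Lambda)$ times. If $x$ does not tick in $(\tau,t]$, then $\nu_t(x)\le2\nu_\tau(x)$.

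We quote two results.

\begin{proposition}[Kaluza \cite{Kal28}]\label{prop:kaluza}
Let $v(0)=1$, and let $v(a)>0$ and $v(a)^2\le v(a-1)v(a+1)$ for all $a\ge1$. Then there are $\pi_1,\pi_2,\ldots\ge0$ with $v(a)=\sum_{i=1}^a\pi_i\,v(a-i)$ for all $a\ge1$.
\end{proposition}

\begin{proposition}[\cite{BCF25}]\label{prop:dyn}
Under $N$ insertions and deletions of weighted points, starting from the empty set, a deterministic algorithm maintains an $O(1)$-approximate set of at most $k$ centers with total recourse $O(N\log^2(2\Delta))$.
\end{proposition}

This is the algorithm of \cite[Section 5]{BCF25}, with its static subproblems solved exactly. That paper uses randomness to solve them quickly, and treats weights in its Part III. Theorem~\ref{thm:rand} does not use Proposition~\ref{prop:dyn}.

The next three propositions adapt known techniques, and we prove them in the forms we need. The first is a deterministic counterpart of Meyerson's sketch \cite{Mey01}, in the spirit of \cite{Fot08}.

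\begin{proposition}[Sketch]\label{prop:sketch}
On an $L$-run, a deterministic polynomial-time algorithm maintains a growing set $S_t\subseteq\supp\nu_t$ with $k\le|S_t|=O(k\Lambda)$, $\cost(\nu_t,S_t)=O(L)$, and service cost $O(\Lambda L)$.
\end{proposition}
\begin{proof}
Let $S_z$ be the offline solution for $\nu_z$. At time $t>z$, first add $p_t$ if $\omega_td(p_t,S_{t-1})\ge L/k$. Then, while adding some point of $\supp\nu_t$ lowers the cost by at least $L/k$, add it. The support contains $k$ centers of cost at most $2L$. The gain from adding all of them is at most the sum of their separate gains, so $\cost(\nu_t,S_t)\le3L$.

Put $\xi_t=\min\{L/k,\omega_td(p_t,S_{t-1})\}$. Consider a cluster of an optimal solution for $\nu_T$, with center $o$ and cost $A$. Let $p_t$ belong to it, and let $U$ be the weight of its arrivals in $(z,t)$. If $U>0$, the one of those arrivals nearest to $o$ serves them all at cost at most $2A$. So $S_{t-1}$ serves them at cost at most $2A+L/k$, which gives $U\,d(o,S_{t-1})\le3A+L/k$. Hence, also when $U=0$,
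\[\xi_t\le\omega_t\,d(p_t,o)+\min\{1,\omega_t/U\}\,(3A+L/k).\]
Since $\min\{1,x\}\le\log_2(1+x)$, the minima sum to $O(\Lambda)$ over the cluster. Summing over clusters gives $\sum_t\xi_t=O(\Lambda L)$.

This bounds the service cost, and it bounds the additions of the first kind by $O(k\Lambda)$. An arrival together with such an addition raises the cost by at most $\xi_t$. Every other addition lowers it by at least $L/k$, so these also number $O(k\Lambda)$.
\end{proof}

The second is online fractional covering \cite{BN09}.

\begin{proposition}[Envelope]\label{prop:env}
Let $K_1,K_2,\ldots\subseteq\mathbb R^D_{\ge0}$ be closed, convex and upward closed sets, revealed one at a time. Suppose they share a point $\phi^*$ with $\|\phi^*\|_1\le1$. A deterministic algorithm finds $e_1\le e_2\le\cdots$ with $e_t\in K_t$ and $\|e_t\|_1\le2\log_2D+4$. It makes $O(t+D\log(2D))$ separation queries up to time $t$.
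\end{proposition}
\begin{proof}
Start with $x_i=1/D$ for all $i$. While $2x\notin K_t$, find $a$ with $\langle a,\phi\rangle>2\langle a,x\rangle$ for all $\phi\in K_t$. Upward closure forces $a\ge0$. Scale so that $\max_ia_i=1$, and replace each $x_i$ by $(1+a_i)x_i$. When the loop ends, set $e_t=2x$.

An update raises $\|x\|_1$ by $\langle a,x\rangle\ge1/D$. It raises $\Phi=\sum_i\phi^*_i\log_2(Dx_i)$ by at least $\langle a,\phi^*\rangle>2\langle a,x\rangle$. Therefore $2(\|x\|_1-1)\le\Phi\le\log_2D+\|x\|_1$, which gives both bounds.
\end{proof}

The third is the dependent rounding of Charikar and Li \cite{CL12}, arranged so that no facility is split. For $y\in[0,1]^V$ with $y(V)=k$, define
\[d_y(x)=\int_0^\infty\big(1-y(B(x,r))\big)^+dr,\]
where $B(x,r)$ is the open ball in $V$. Equivalently, $d_y(x)$ is the minimum of $\sum_va_vd(x,v)$ over $0\le a\le y$ with $\sum_va_v=1$. It is convex in $y$, and it equals $d(x,C)$ when $y$ is the indicator of $C$.

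\begin{proposition}[Rounding]\label{prop:round}
In polynomial time one can sample a $k$-element set $C=\textsc{Round}(y)\subseteq V$ such that $\Pr[x\in C]=y(x)$ and $\E\,d(x,C)\le9d_y(x)$ for all $x\in V$.
\end{proposition}
\begin{proof}
Scan $V$ in increasing order of $d_y$. Make $x$ a representative if it is farther than $4d_y(x)$ from all earlier representatives. For a representative $x$, let $r_x$ be half the distance to the nearest other one, or $\infty$ if there is none. The balls $U_x=B(x,r_x)$ are disjoint. For finite $r_x$ we have $r_x>2d_y(x)$ and $r_x(1-y(U_x))^+\le d_y(x)$, so $y(U_x)>1/2$. Repeatedly match the two closest unmatched representatives.

Take the balls $B(x,r)$ with $x$ a representative and $r\le r_x$, the unions $U_x\cup U_{x'}$ over matched pairs, and $V$. These sets form a laminar family. So the polytope of vectors $y'\in[0,1]^V$ with $\lfloor y(A)\rfloor\le y'(A)\le\lceil y(A)\rceil$ for all members $A$ is integral. Write $y$ as a convex combination of its vertices and sample one. The marginals are correct, and each member $A$ misses $C$ with probability $(1-y(A))^+$.

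If $x$ is the only representative, then $\E\,d(x,C)=d_y(x)$. Otherwise, $x$ or its nearest representative belongs to a matched pair at distance at most $2r_x$. The two balls of that pair have radii at most $r_x$, and their union always contains a center. Thus $d(x,C)\le5r_x$, and
\[\E\,d(x,C)\le d_y(x)+4r_x(1-y(U_x))^+\le5d_y(x).\]
Any other point $x$ is within $4d_y(x)$ of a representative $x'$ with $d_y(x')\le d_y(x)$.
\end{proof}

\section{Polynomial decay}\label{sec:poly}
Fix $0<s<1$. We give the randomized algorithm and its analysis first, followed by the deterministic algorithms and the lower bounds.

\paragraph{Notation.} For an integer $1\le m\le k$, define the flattened weights
\[\mu^m_t=\sum_{i\le t}(t-i+m)^{-s}\,\one_{p_i},\qquad\opt^m_t=\opt(\mu^m_t).\]
The true input is $\mu^1_t$. Let $P^m_t=\{p_i:t-m<i\le t\}$ be the $m$ newest points. For $m'\le m$ and every set $S$,
\begin{equation}\label{eq:flat}
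\opt^m_t\le\opt^{m'}_t,\qquad\cost(\mu^{m'}_t,S\cup P^m_t)\le2\,\cost(\mu^m_t,S).
\end{equation}
The second inequality holds because $t-i+m\le2(t-i+m')$ when $t-i\ge m$.

\subsection{Algorithm}

\paragraph{Phases.} For each $m$, we divide time into \emph{$m$-phases}. A phase that starts at time $z$ has \emph{scale} $L=\lambda(\mu^m_z)$. It ignores further decay by using
\[\nu_t=\mu^m_z+m^{-s}\sum_{z<i\le t}\one_{p_i}\ \ge\ \mu^m_t.\]
The next phase starts at the first $t>z$ with $\lambda(\nu_t)>16cL$ (a \emph{rise}) or $\lambda(\mu^m_t)<L/2$ (a \emph{fall}). So a phase is a $16cL$-run, and throughout it
\begin{equation}\label{eq:phase}
L/(2c)\le\opt^m_t\le\opt(\nu_t)\le16cL.
\end{equation}

\paragraph{Selecting centers in a run.} The routine \textsc{Select} receives integers $g,m\ge1$ and an $L$-run $u_z,\dots,u_T$ whose supports $V_t$ have at most $k+g$ points. It keeps fewer than $k+m$ of these points as centers. Let
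\[Y_t=\Big\{y\in[0,1]^{V_t}:\ y(V_t)=k,\ \sum_xu_t(x)\,d_y(x)\le4L\Big\}.\]
Reserve $D=O(n\Lambda)$ coordinates, assigned as they are needed: one for each point $x$, and one for each pair $(x,j)$ such that $x$ has class $j$ at some time. For $y\in Y_t$, the vector $\phi_t(y)$ has entries
\[\phi_t(y)_x=\frac{1-y(x)}{2g},\qquad\phi_t(y)_{x,j_t(x)}=\frac{2^{j_t(x)}\,d_y(x)}{16L}\qquad(x\in V_t),\]
and is zero elsewhere. Put $K_t=\{e:\ e\ge\phi_t(y)\text{ for some }y\in Y_t\}$. This is an upward closed projection of a polyhedron of polynomial size. Algorithm~\ref{alg} applies Proposition~\ref{prop:env} to these sets. We take $y_\tau(x)=0$ for $x\notin V_\tau$.

\begin{algorithm}[htb]
\caption{\textsc{Select}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=z,z+1,\dots$}
\STATE Obtain $e_t\in K_t$ from Proposition~\ref{prop:env}, and $y_t\in Y_t$ with $\phi_t(y_t)\le e_t$
\STATE If a point ticks at time $t$, add it to $B$
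\IF{$t=z$ or $\sum_{x\in B}(1-y_\tau(x))>m/4$}
\STATE $\tau\gets t$, \ $B\gets\emptyset$, \ $C\gets\textsc{Round}(y_\tau)$ \COMMENT{a new \emph{stage} begins}
\ENDIF
\WHILE{$\cost(u_\tau,C)>144L$ or $|B\setminus C|\ge m$}
\STATE $C\gets\textsc{Round}(y_\tau)$
\ENDWHILE
\STATE Output $C\cup B$ \COMMENT{a new \emph{round} begins if $C$ was drawn at time $t$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

A rejected sample is replaced from the same distribution. As a result, the stages depend only on the input and not on the samples.

\paragraph{Layers.} The full algorithm is a stack of layers, each computed online from the one above.

\begin{definition}[Layer]
An \emph{$(m,b)$-layer} with ratio $\alpha\ge1$ is a random sequence of sets $S_t\subseteq\{p_1,\dots,p_t\}$, with a division of time into \emph{rounds}, such that $S_t$ only grows within a round and
\[k\le|S_t|\le k+b,\qquad\cost(\mu^m_t,S_t)\le\alpha\,\opt^m_t\]
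always hold. We write $N$ for its expected number of rounds and $R$ for its expected recourse, counted from the empty set. Its normalized service cost is
\[Z=\E\sum_t\frac{m^{-s}\,d(p_t,S_t)}{\opt^m_t}.\]
\end{definition}

The top layer runs Proposition~\ref{prop:sketch} in each $k$-phase, and its rounds are the phases.

We \emph{refine} an $(m,b)$-layer $S$ to a parameter $m'\le m$ as follows. Put $\eta=(m')^{-s}$ and $g=m+b$, and let $L$ be the scale of the current $m'$-phase. Divide time into \emph{epochs}. After an epoch starts at $z$, the next one starts at the first $t>z$ at which a round of $S$ starts, an $m'$-phase starts, or $\eta\sum_{z<i\le t}d(p_i,S_i)>L$. In each epoch:
\begin{enumerate}
\item Form $u_z$ from $\mu^{m'}_z$ by moving each point's weight to the nearest point of $S_z\cup P^m_z$.
\item For $t>z$, form $u_t$ by adding weight $\eta$ at the point of $S_t$ nearest to $p_t$.
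\item Run \textsc{Select} with parameters $g,m'$ and fresh randomness on this sequence, which we will show is an $O(\alpha L)$-run.
\end{enumerate}
The outputs $S'_t$ and the rounds of \textsc{Select} form the new layer.

Finally, let $q=\lceil2/\epsilon\rceil$, $\rho=k^{1/q}$ and $m_j=\lceil\rho^j\rceil$. The algorithm starts from the top layer, whose parameter is $m_q=k$. It refines successively to $m_{q-1},\dots,m_0=1$ and outputs the last layer.

\subsection{Analysis}
We begin with the number of phases, which is the source of the exponent $s$.

\begin{lemma}\label{lem:phases}
There are $O(\Lambda^2(n/m)^s)$ $m$-phases.
\end{lemma}
\begin{proof}
Scales lie in $[1/(2n),n\Delta]$. A fall at least halves the scale, so at most $O(\Lambda)$ consecutive phases end in falls. It therefore suffices to prove the following for each power of two $M$: at most $4(n/m)^s$ phases with scale in $(M/2,M]$ end in a rise.

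Let these phases start at $z_1<\dots<z_J$, and let their rises occur at $z'_1,\dots,z'_J$. The intervals $(z_l,z'_l]$ are disjoint. Write
\[F_t(C)=\cost(\mu^m_t,C),\qquad X_l(C)=m^{-s}\sum_{z_l<i\le z'_l}d(p_i,C).\]
By the definitions of scale and rise,
\begin{equation}\label{eq:rise}
\opt^m_{z_l}\le M,\qquad F_{z_l}(C)+X_l(C)>8M\quad\text{whenever }|C|\le k.
\end{equation}

Apply Proposition~\ref{prop:kaluza} to the log-convex sequence $v(a)=(m/(a+m))^s$. Since $v$ decreases, $v(a)\ge v(a)\sum_{i\le a}\pi_i$, and so $\sum_i\pi_i\le1$. Consider the walk on the integers that steps back by $i$ with probability $\pi_i$ and stops with the remaining probability. Started at $t$, it visits $t-a$ with probability $v(a)$. Thus $F_t(C)$ is the expected sum of $m^{-s}d(p_i,C)$ over the positions $i\ge1$ that it visits, including $t$.

We claim that the walk started at $z_j$ visits $\{z_1,\dots,z_{j-1}\}$ with probability at most $1/2$. Let $C$ be optimal at time $z_j$. Call $l<j$ \emph{heavy} if $F_{z_l}(C)\ge4M$, and \emph{light} otherwise. The Markov property at the first visit to a heavy $z_l$ gives
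\[M\ge F_{z_j}(C)\ge4M\cdot\Pr[\text{some heavy $z_l$ is visited}].\]
For light $l$, \eqref{eq:rise} gives $X_l(C)>4M$. Since $z'_l\le z_j$ and $v$ decreases,
\[M\ge F_{z_j}(C)\ge\sum_{l\text{ light}}v(z_j-z_l)\,X_l(C)\ge4M\cdot\Pr[\text{some light $z_l$ is visited}].\]
This proves the claim.

Now start the walk at $z_J$. Each visit to $\{z_1,\dots,z_J\}$ is followed by another with probability at most $1/2$, so the expected number of visits is at most $2$. This expectation equals $\sum_lv(z_J-z_l)\ge J\,v(n)$. Hence $J\le2/v(n)\le4(n/m)^s$.
\end{proof}

In the next lemma, the important feature is that the service cost is $O(\Lambda L)$ in total, however many rounds there are.

\begin{lemma}\label{lem:select}
Fix an input of \textsc{Select}. Its outputs satisfy $S_t\subseteq V_t$, $k\le|S_t|<k+m$ and $\cost(u_t,S_t)\le288L$, and they only grow within a round. The expected number of rounds is $O(1+\Lambda^2g/m)$. The expected service cost is $O(\Lambda L)$.
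\end{lemma}
\begin{proof}
\emph{The envelope is small.} Project an optimal solution for $u_T$ to $V_T$ and pad it to $k$ points. The result $C^*$ has cost at most $2L$. On the assigned coordinates, define
\[\phi^*_x=\frac{[x\notin C^*]}{2g},\qquad\phi^*_{x,j}=\frac{2^{j}\,d(x,C^*)}{8L},\]
and let $\phi^*$ be zero elsewhere. The entries of the first kind sum to at most $1/2$. So do those of the second kind, because the numbers $2^j$ over the classes of $x$ sum to at most $2u_T(x)$.

Project $C^*$ to $V_t$, pad it to $k$ points, and let $y$ be its indicator. Then $y\in Y_t$ and $\phi_t(y)\le\phi^*$. So $\phi^*\in K_t$ for every $t$, and Proposition~\ref{prop:env} applies. The final vector $e=e_T$ has $\|e\|_1=O(\Lambda)$. By Proposition~\ref{prop:round}, for every $\tau$, every $x\in V_\tau$ and $j=j_\tau(x)$,
\begin{equation}\label{eq:env}
1-y_\tau(x)\le2g\,e_x,\qquad\E\,d(x,\textsc{Round}(y_\tau))\le144L\,2^{-j}e_{x,j}.
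\end{equation}

\emph{Size and cost.} The size bounds follow from the loop condition. Points outside $B$ have not ticked since $\tau$, so $\cost(u_t,C\cup B)\le2\,\cost(u_\tau,C)\le288L$.

\emph{Stages.} Suppose consecutive stages start at $\tau$ and $\tau'$. The numbers $1-y_\tau(x)$, over the points $x$ that tick in $(\tau,\tau']$, sum to more than $m/4$. Add these sums over all stages. Terms with $x\notin V_\tau$ contribute at most $g$, since at most $g$ points enter the support after time $z$. Every other term is at most $2ge_x$, and each $x$ ticks $O(\Lambda)$ times. The total is $O(\Lambda^2g)$, so there are $O(1+\Lambda^2g/m)$ stages.

\emph{Rounds.} Fix a stage, and let $B'$ be the value of $B$ at its last output. This set is not random. A fresh sample $C$ has $\E\,\cost(u_\tau,C)\le36L$ and $\E|B'\setminus C|\le m/4$. By Markov's inequality, with probability at least $1/2$ it passes both tests until the stage ends. So the $r$-th sample of the stage is drawn with probability at most $2^{1-r}$, and this event is independent of its value. In particular, the expected number of samples in a stage is at most $2$.

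\emph{Service cost.} Consider an arrival at $x$ at time $t$, in the stage that started at $\tau$, and put $j=j_t(x)$. If $x\in B$, the arrival costs nothing. Otherwise $x\in V_\tau$ and $j=j_\tau(x)$; this includes the case $t=\tau$. Bound $d(x,S_t)$ by the sum of $d(x,C)$ over all samples drawn in the stage. The previous paragraph and \eqref{eq:env} give
\[\E\,d(x,S_t)\le288L\,2^{-j}e_{x,j}.\]
The arrivals at $x$ that leave it in class $j$ have total weight below $2^{j+1}$. Summing over $(x,j)$ bounds the expected service cost by $576L\|e\|_1=O(\Lambda L)$.
\end{proof}

\begin{lemma}\label{lem:refine}
Refine an $(m,b)$-layer with parameters $\alpha,N,R,Z$ to $m'\le m$. Put $g=m+b$ and
\[H=N+\Lambda^2(n/m')^s+(m/m')Z.\]
The result is an $(m',m'-1)$-layer with
\[\alpha'=O(\alpha),\qquad N'=O(\Lambda^2Hg/m'),\qquad Z'=O(\alpha\Lambda H),\qquad R'\le R+3gN'.\]
\end{lemma}
\begin{proof}
Suppose the epoch started at $z$ is ended at $t$ by the third rule alone. Then $[z,t]$ lies in one $m'$-phase. By \eqref{eq:flat} and \eqref{eq:phase},
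\[\frac m{m'}\sum_{z<i\le t}\frac{m^{-s}d(p_i,S_i)}{\opt^m_i}\ \ge\ \sum_{z<i\le t}\frac{\eta\,d(p_i,S_i)}{\opt^{m'}_i}\ >\ \frac1{16c}.\]
Together with Lemma~\ref{lem:phases}, this shows that the expected number of epochs is $O(H)$.

Condition on the layer $S$. This fixes the epochs and the inputs to \textsc{Select}. In an epoch started at $z$, put $\nu'_t=\mu^{m'}_z+\eta\sum_{z<i\le t}\one_{p_i}$. Then $\mu^{m'}_t\le\nu'_t\le\nu_t$, where $\nu_t$ belongs to the enclosing $m'$-phase. By \eqref{eq:flat} and the third rule, $u_t$ is obtained from $\nu'_t$ at moving cost at most $2\alpha\opt^m_z+L=O(\alpha L)$. Moreover,
\[S_z\subseteq\supp u_t\subseteq S_t\cup P^m_z.\]
So $u$ is an $O(\alpha L)$-run on between $k$ and $k+g$ points, and Lemma~\ref{lem:select} applies. It gives the bounds on $|S'_t|$ and $N'$. It also gives $\cost(\mu^{m'}_t,S'_t)=O(\alpha L)$, which is $O(\alpha)\opt^{m'}_t$ by \eqref{eq:phase}.

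The first point of the epoch contributes at most $\alpha'$ to $Z'$. The later points have moving cost at most $L$ and, after moving, expected service cost $O(\alpha\Lambda L)$. By \eqref{eq:phase} they contribute $O(\alpha\Lambda)$. This proves the bound on $Z'$.

Finally, $S'_t$ contains at least $k$ points of $S_t\cup P^m_z$ and no others, and that set has at most $k+g$ points. Hence $|S'_t\setminus S_t|\le g$ and $|S_t\setminus S'_t|\le g$ at all times. At the start of a round of $S'$, it follows that $|S'_t\setminus S'_{t-1}|\le|S_t\setminus S_{t-1}|+2g$. Fewer than $m'\le g$ points are added during the rest of the round.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rand}]
Here $\Ot$ hides a factor $\Lambda^{O(q)}$. Index the layers by $j$, and put
\[Q_j=\frac k{m_j}\Big(\frac nk\Big)^s\ \ge\ \Big(\frac n{m_j}\Big)^s.\]
We have $\rho/2\le m_{j+1}/m_j\le2\rho$, and hence $\rho Q_{j+1}\le2Q_j$.

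By Proposition~\ref{prop:sketch}, Lemma~\ref{lem:phases} and \eqref{eq:phase}, the top layer is a $(k,O(k\Lambda))$-layer with constant ratio. Each phase contributes $O(\Lambda)$ to $Z_q$, including $O(1)$ for its first point. So $N_q,Z_q=\Ot(Q_q)$ and $R_q=\Ot(kQ_q)$.

We show by downward induction that $Z_j=\Ot(Q_j)$ and $N_j=\Ot(\rho Q_j)$. When layer $j+1$ is refined,
\[g=O(\Lambda m_{j+1})=O(\Lambda\rho m_j),\qquad H=\Ot(\rho Q_{j+1}+Q_j)=\Ot(Q_j).\]
Lemma~\ref{lem:refine} gives both bounds. Over the $q$ steps, the accumulated factor is $2^{O(q^2)}\Lambda^{O(q)}$, where the first part comes from the factor $\alpha$ in $Z'$. To remove that part, replace the threshold $L$ in the third epoch rule by $\alpha L$. The moving cost remains $O(\alpha L)$, so the proof of Lemma~\ref{lem:refine} applies with $Z/\alpha$ in place of $Z$ in $H$. Taking $\alpha'\ge\alpha$, it gives $Z'/\alpha'=O(\Lambda H)$. The same induction, applied to $Z_j/\alpha_j$, now loses only $\Lambda^{O(1)}$ per step.

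Each refinement adds recourse
\[3gN_j=\Ot(\rho^2m_jQ_j)=\Ot(\rho^2k^{1-s}n^s),\]
and $\rho^2\le k^\epsilon$. The last layer is a $(1,0)$-layer with ratio $2^{O(q)}$. It therefore has exactly $k$ centers and is good for the true weights. Each step uses polynomially many linear programs and offline calls, and each stage draws at most two samples in expectation.
\end{proof}

\subsection{Deterministic algorithms}

\begin{lemma}\label{lem:detrun}
On an $L$-run, a deterministic algorithm maintains a set $A_t$ of at most $k$ centers with $\cost(\nu_t,A_t)=O(L)$ and recourse $O(k\Lambda^5)$.
\end{lemma}
\begin{proof}
Maintain $S_t$ by Proposition~\ref{prop:sketch}. After an epoch starts at $z$, start the next one at the first $t$ with $\sum_{z<i\le t}\omega_id(p_i,S_i)>L$. There are $O(\Lambda)$ epochs.

In an epoch, form $u_t$ by moving $\nu_z$ to the nearest points of $S_z$, and each later $p_i$ to the nearest point of $S_i$. The moving cost is $O(L)$. So $u$ is an $O(L)$-run on $O(k\Lambda)$ points, with $O(k\Lambda^2)$ ticks. Give a fresh copy of the algorithm of Proposition~\ref{prop:dyn} the weights of $u_t$ rounded down to powers of two. Each tick takes at most two updates, so the recourse is $O(k\Lambda^4)$ per epoch. The output $A_t$ costs $O(L)$ on $u_t$, and hence on $\nu_t$.
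\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:det}]
For the bound $\Ot(n)$, round each age up to a power of two. This changes weights by a factor of at most $2^s$. Each rounded weight changes $O(\Lambda)$ times, so Proposition~\ref{prop:dyn} suffices.

Running Lemma~\ref{lem:detrun} in every $1$-phase gives recourse $\Ot(kn^s)$ with $k$ centers, by Lemma~\ref{lem:phases}. The ratio is constant by \eqref{eq:phase}. This covers $b=O(1)$. For larger $b$, it suffices to achieve recourse $\Ot(k(n/m)^s)$ with $k+O(m)$ centers for every $m\le k$.

Run Lemma~\ref{lem:detrun} in every $m$-phase. Let $L$ be the scale of the phase and put $\eta=m^{-s}$. Cut each epoch into rounds, starting a new round at every $m$-th tick of $u$. A round that starts at $\tau$ begins with the centers $A_\tau\cup P^m_\tau$. At each later time $t$ in the round, first add the point that ticks, if there is one. Then add $p_t$ if its distance to the current centers exceeds $L/(m\eta)$.

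While a point $x$ has not ticked in the round, it has received weight at most $u_\tau(x)$. So $\eta$ times the sum of the tested distances is at most $O(L)+\cost(u_\tau,A_\tau)=O(L)$. Thus a round uses $O(m)$ centers besides $A_\tau$. An epoch has $O(k\Lambda^2/m)$ rounds, so the recourse remains $\Ot(k)$ per phase. Lemma~\ref{lem:phases} gives the total.

The current centers cost at most $2\,\cost(u_\tau,A_\tau)$ on $u_t$, and hence $O(L)$ on $\mu^m_t$. Outside the last $m$ arrivals, the true weights are at most twice the flattened ones. Each of the last $m$ arrivals is within $L/(m\eta)$ of a center, and their true weights sum to at most $m\eta/(1-s)$. The true cost is therefore $O(L/(1-s))$. Finally, $L\le2c\,\opt^1_t$ by \eqref{eq:flat} and \eqref{eq:phase}.
\end{proof}

\subsection{Lower bounds}
Let all nonzero distances equal $1$, and distinguish a point $o$. For $r\le\min\{G,n\}$, an \emph{$(r,G)$-stream} has a \emph{burst} of $r$ distinct points other than $o$ at times $iG+1,\dots,iG+r$, for $i=0,1,\dots$. It equals $o$ at all other times. It has at least $\max\{1,\lfloor n/G\rfloor\}\ge n/(2G)$ complete bursts. At the end of a burst, each of its points has weight at least $r^{-s}$, and all earlier bursts together have weight at most
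\begin{equation}\label{eq:old}
r\sum_{1\le l\le n/G}(lG)^{-s}\le\frac{r\,n^{1-s}}{(1-s)G}.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rand}]
Take $r=k-1$ and $G=\lceil2\alpha k^sn^{1-s}/(1-s)\rceil$, and use new points in every burst. At the end of a burst, its points together with $o$ form a solution of cost at most $rk^{-s}/(2\alpha)$, by \eqref{eq:old}. An $\alpha$-approximate solution must therefore contain at least half of the burst. The bursts are disjoint, so the recourse is at least $rn/(4G)=\Omega((1-s)k^{1-s}n^s/\alpha)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:det}]
For $b\ge k-1$, the previous bound suffices. Otherwise put $r=b+1\le k-1$, use a space of $k+2r$ points, and take
\[G=\max\left\{r,\ \left\lceil\frac{4\alpha\,r^{1+s}n^{1-s}}{(1-s)k}\right\rceil\right\}.\]
The algorithm always omits at least $r+1$ points. Just before each burst, choose $r$ omitted points other than $o$ to form it.

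At the end of the burst, $k+r-1\ge\max\{k,2r\}$ points are neither $o$ nor in the burst. Omitting the $2r$ lightest of them leaves $k$ centers. By \eqref{eq:old}, their cost is at most
\[\frac{2r}{k}\cdot\frac{r\,n^{1-s}}{(1-s)G}\le\frac{r^{1-s}}{2\alpha}.\]
So the algorithm opens at least $r/2$ centers during the burst. Its recourse is at least $rn/(4G)$, which is the claimed bound.
\end{proof}

\paragraph{Larger exponents.} For fixed $s\ge1$, rounding the ages still gives a constant approximation with recourse $\Ot(n)$. For $r=1$, the left side of \eqref{eq:old} is at most $(1+\ln n)/G$. With new points in every burst and $G=\lceil2\alpha(1+\ln n)\rceil$, every burst forces a change. The recourse is thus $\Omega(n/(\alpha\log n))$, which completes the second row of Table~\ref{tab}.

\section{Exponential decay}\label{sec:exp}
At time $t$, the point $p_i$ now has weight $2^{-(t-i)/h}$. Approximation ratios are unaffected by scaling, so as in \cite{BLUZ19} the algorithm works with $\mu_t=\sum_{i\le t}2^{i/h}\one_{p_i}$.

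\subsection{Algorithm}
If $h\le k$, give the weighted points directly to the algorithm of Proposition~\ref{prop:dyn}. Otherwise, work in phases. A phase that starts at $z$ has scale $L=\lambda(\mu_z)$. The next one starts at the first $t$ with $t-z\ge h$ or $\lambda(\mu_t)>2cL$. Each phase is a $2cL$-run, and we apply Lemma~\ref{lem:detrun} to it.

\subsection{Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:exp}]
If $h\le k$, there are $O(n)$ updates and the recourse is $\Ot(n)$. Suppose $h>k$. The value $\opt(\mu_t)$ never decreases, so it is at least $L/c$ throughout a phase, and the ratio is constant. Once positive, it lies in $[1,n\Delta2^{n/h}]$. It at least doubles over any phase ended by the second rule. Hence there are $O(\Lambda+n/h)$ phases, each with recourse $\Ot(k)$.

For the lower bound, return to the unscaled weights. Take an $(r,G)$-stream with new points in every burst, where
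\[r=\min\{k-1,\lceil h\rceil\},\qquad G=\lceil h\log_2(4\alpha+1)\rceil.\]
At the end of a burst, each of its points has weight at least $1/2$. The earlier bursts have total weight at most $r/(2^{G/h}-1)\le r/(4\alpha)$, and this bounds the optimum. So an $\alpha$-approximate solution contains at least half of the burst. The recourse is at least
\[\frac{rn}{4G}=\Omega\left(\frac{\min\{n,kn/h\}}{\log(2\alpha)}\right).\]
A stream that begins with $k$ distinct points forces recourse $k$, since its optimum at time $k$ is zero. The worse of the two streams gives the theorem.
\end{proof}

\end{document}
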